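# RESERVATION PRICES FOR SEARCH IN SERIES-PARALLEL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Summary

The rule of working on the project with the highest reservation price is known to be optimal when projects are separate or branch like a tree. We prove that it remains exactly optimal when alternative routes merge into shared later stages, provided the routes form a series-parallel network. The network may grow at random as it is explored. We assume finitely many types of stage, independent outcomes, a prescribed order for stages in series, and that every stage involves a cost or a delay. Stages on merging routes must have a common ratio of cost to delay, as they do in undiscounted search. Both the series-parallel condition and the common ratio are shown to be necessary. For a fixed network, all reservation prices can be calculated in polynomially many arithmetic operations.

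## Introduction

Roberts and Weitzman [1980] consider a decision maker who develops several independent projects, one stage at a time. Their basic theorem, a form of the index theorem of Gittins [1979], attaches a reservation price to each project and shows that it is optimal to continue the one whose price is highest.

In that model two lines of work never meet. Yet two laboratory methods may aim at the same compound, which then faces a single trial, and two access roads may lead to the same drilling site. Success on one route makes the other worthless, and failure at the shared stage defeats both. The routes cannot be treated as independent projects. Nor can they simply be merged into one project, since there is a choice to be made between them.

This paper extends the reservation price rule to such problems. The price of an activity is calculated from that activity and what lies downstream of it, ignoring all its rivals. Under the conditions listed in the Summary, choosing the highest price is optimal. We also show that on every other acyclic network with one source and one sink there are problems that no rule of this kind can solve.

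The closest earlier results concern trees. Whittle [1981], Weiss [1988], and Keller and Oldale [2003] allow projects to give rise to new projects. Smith [1989], Denardo, Rothblum and Van der Heyden [2004], and Boodaghians, Fusco, Lazos and Leonardi [2020] solve search problems on forests. On general acyclic networks, optimal search is NP-hard (Greiner [1991]). The series-parallel theory of Monma and Sidney [1979] concerns a different problem, in which all predecessors of a job must be performed and the solution is a fixed sequence. We know of no earlier index theorem for merging routes whose stages are general Markov chains.

Our proof owes its treatment of parallel activities to Whittle [1980]. He obtained the product formula (4) below, which is also Lemma 1 of Roberts and Weitzman. He further showed that a project with internal choices can be indexed if its best internal action does not depend on the fallback reward. That condition often fails, and for general projects with internal choices one must then turn to approximations, such as those of Chawla, Christou and Dang [2025]. In Whittle's terms, our contribution is a composition law for stages in series under which his condition survives arbitrary nesting and random growth, together with the two converses.

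## The Model

There are finitely many *types* of activity, divided into two sorts. A *project* type, written $i$, is a stage of a project in the sense of Roberts and Weitzman. A *task* type, written $a$, is a stage of an attempt to reach an intermediate goal.

Activities are combined into finite expressions. Task expressions $G,H$ and project expressions $S,T$ have the forms

$$
G:\quad \text{done},\quad \text{failed},\quad a,\quad G\parallel H,\quad G;H
$$

$$
S:\quad \varnothing,\quad i,\quad S\parallel T,\quad G;S .
$$

Here $G\parallel H$ offers two routes to one goal, and $S\parallel T$ places two collections of projects side by side. The expression $G;X$ means that $X$ opens when $G$ has been accomplished. Expressions are always *reduced* by the rules

$$
\text{done}\parallel H=H\parallel\text{done}=\text{done},\qquad \text{done};X=X. \tag{1}
$$

An *activity* is an occurrence of a type in an expression. A single activity is *available*. The available activities of $X\parallel Y$ are those of both components, and the available activities of $G;X$ are those of $G$.

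The state of the system is a project expression. At each decision time one may retire with a fallback reward $Z_0$, or work on one available activity $\ell$. Working yields the reward $R_\ell$ and applies the discount factor $\beta_\ell\in[0,1]$ to all later returns. The activity is then replaced by a random expression of the same sort, and the state is reduced. The reward, the discount factor, and the distribution of the replacement depend only on the type of $\ell$. Replacements are drawn independently. The object is to maximize expected present discounted value.

We make two assumptions.

**(A1)** Every project type has $\beta_i<1$ or $R_i<0$.

**(A2)** There are constants $\kappa,r\ge0$ with $\kappa+rZ_0>0$, and an *effort* $t_a>0$ for each task type, such that

$$
R_a=-\kappa t_a,\qquad \beta_a=1-rt_a .
$$

Assumption (A2) is the common ratio of cost to delay. It holds for arbitrary positive task costs when tasks are undiscounted ($r=0$). It holds for arbitrary delays when tasks take only time and the fallback is positive ($\kappa=0$). It also covers tasks that incur a common running cost per unit of time. It places no restriction on projects.

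## Examples

**(1) Separate and branching projects.** Suppose there are no tasks. If every project type is replaced by a single project type, we have the model of Roberts and Weitzman. If it may be replaced by several in parallel, we have a branching bandit process.

**(2) Search in a network.** Put a finite Markov chain of task types on each edge of a directed network. An edge can be worked on once its initial node has been reached, and its final node is reached if the chain ends in "done". Reaching the sink opens a project, for instance a prize with $\beta=0$.

A network is *series-parallel* if it can be built from single edges by joining networks end to end or side by side. Such a network is a task expression. Several of them may compete with each other and with ordinary projects.

**(3) Problems that split into subproblems.** Work on a goal $a$ may reveal that it would follow from two subgoals $b$ and $c$, taken in that order, while a direct attack remains possible. Then $a$ is replaced by $(b;c)\parallel a$. The subgoals may split in turn, without any bound on depth.

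## The Basic Theorem

Let $\Psi(S;Z)$ be the optimal value in state $S$ with fallback $Z$. If $\ell$ is available in an expression $X$, write $X'$ for the random expression that results from working on $\ell$ once.

The *prospect* of $\ell$, written $X|\ell$, is obtained by deleting, in every parallel combination containing $\ell$, the component that does not contain it. The prospect of a project is the project itself. The prospect of a task is the task followed by everything that waits on it.

The *reservation price* of $\ell$ in state $S$ is

$$
Z_\ell=\sup\{Z\ge Z_0:\ R_\ell+\beta_\ell\,E\,\Psi((S|\ell)';Z)\ge Z\}, \tag{2}
$$

with $Z_\ell=-\infty$ if the set is empty. It is the largest fallback at which one would be willing to work on $\ell$ if it had no rivals.

Values and prices will be obtained from functions of one variable. By (A1) and (A2) we can choose $B>Z_0$ and $\varepsilon>0$ such that

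$$
R_\ell-(1-\beta_\ell)B\le-\varepsilon
$$

for every type. Put $\bar y=(B-Z_0)/(\kappa+rB)$, and note that $r\bar y<1$.

To each project expression we attach a function $V_S$ on $[Z_0,B]$. To each task expression we attach a function $C_G$ on $[0,\bar y]$. One may think of $C_G(y)$ as the least expected effort needed to dispose of $G$ when giving up carries a penalty $y$.

Set $V_\varnothing(Z)=Z$, $C_{\rm done}(y)=0$ and $C_{\rm failed}(y)=y$. The remaining functions are to satisfy

$$
V_i(Z)=\max\{Z,\ R_i+\beta_iEV_{i'}(Z)\},\qquad
C_a(y)=\min\{y,\ t_a+\beta_aEC_{a'}(y)\}, \tag{3}
$$

$$
V_{S\parallel T}(Z)=B-\int_Z^B \frac{dV_S}{dz}\frac{dV_T}{dz}\,dz,\qquad
C_{G\parallel H}(y)=\int_0^y \frac{dC_G}{dz}\frac{dC_H}{dz}\,dz, \tag{4}
$$

$$
V_{G;S}(Z)=M-(\kappa+rM)\,C_G(\eta_S(Z)),\qquad
M=V_S(Z),\quad \eta_S(Z)=\frac{M-Z}{\kappa+rM}, \tag{5}
$$

$$
C_{G;H}(y)=c+(1-rc)\,C_G(\eta_H(y)),\qquad
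c=C_H(y),\quad \eta_H(y)=\frac{y-c}{1-rc}. \tag{6}
$$

**Theorem 1:** *Assume (A1) and (A2). It is optimal to work on an available activity with the highest reservation price, breaking ties arbitrarily, and to retire when no available activity has a price of at least $Z_0$. Moreover, $\Psi(S;Z)=V_S(Z)$ for $Z_0\le Z\le B$, where $V$ is the solution of (3)–(6) constructed in Lemma 1.*

To recover the theorem of Roberts and Weitzman, take Example (1) with all $\beta_i<1$ and choose $Z_0<\min_i R_i/(1-\beta_i)$. The rule then never retires, and (2) is their reservation price.

## Proof of the Basic Theorem

Let $\mathcal V$ be the class of convex functions on $[Z_0,B]$ with slopes in $[0,1]$ and $V(B)=B$. Let $\mathcal C$ be the class of concave functions on $[0,\bar y]$ with slopes in $[0,1]$ and $C(0)=0$. Then $Z\le V(Z)\le B$ and $0\le C(y)\le y$.

Members of these classes can be written as

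$$
V(Z)=E\max\{Z,\zeta\},\qquad C(y)=E\min\{y,\xi\},
$$

with $\zeta\in[Z_0,B]$ and $\xi\in[0,\bar y]$. The right derivative of $V$ is the distribution function of $\zeta$, and the right derivative of $C$ is the tail function of $\xi$. These variables correspond to the prevailing charges of Weber [1992]. Taking them independent, (4) becomes

$$
V_{S\parallel T}(Z)=EV_S(\max\{Z,\zeta_T\}),\qquad
C_{G\parallel H}(y)=EC_G(\min\{y,\xi_H\}), \tag{7}
$$

and the same holds with the two components interchanged.

**Lemma 1:** *Equations (3)–(6) have a solution with every $V_S\in\mathcal V$ and every $C_G\in\mathcal C$. The reductions (1) do not change these functions. The maps $\eta_S,\eta_H$ are continuous and monotone, take values in $[0,\bar y]$, and satisfy $\eta_S(B)=\eta_H(0)=0$.*

**Proof:** First let the functions on the right sides of (4)–(6) be arbitrary members of the two classes.

Each $\eta$ equals $x/(1+rx)$, where

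$$
x=\frac{V_S(Z)-Z}{\kappa+rZ}\qquad\text{or}\qquad x=\frac{y-C_H(y)}{1-ry}.
$$

The first $x$ is nonincreasing and lies between $0$ and $(B-Z_0)/(\kappa+rZ_0)$. The second is nonnegative and nondecreasing, and $\eta_H(y)\le y$ because $ry<1$. This gives the assertions about $\eta$.

Write $C_G$ as the minimum of its tangent lines $\alpha+\gamma y$, where $0\le\gamma\le1$. A tangent at $y_1$ has $0\le\alpha\le(1-\gamma)y_1$. Hence $\sigma=1-\gamma-r\alpha$ satisfies $0\le\sigma\le1-\gamma$. Substituting in (5) and (6),

$$
V_{G;S}(Z)=\max_{(\alpha,\gamma)}\{-\kappa\alpha+\gamma Z+\sigma V_S(Z)\},\qquad
C_{G;H}(y)=\min_{(\alpha,\gamma)}\{\alpha+\gamma y+\sigma C_H(y)\}. \tag{8}
$$

These functions have the required curvature and slopes, and (5), (6) give the required values at $B$ and $0$. Thus the series operations preserve the two classes. So do (4) and (3), the latter because $R_i+\beta_iB<B$ and $t_a>0$.

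Say that a function improves if it increases in $\mathcal V$ or decreases in $\mathcal C$. Equations (5)–(8) show that improving either component of a combination improves the result. They also show that the result is Lipschitz in each component, in the uniform norm.

Start with the worst functions, $V_i(Z)=Z$ and $C_a(y)=y$. Extend them to all expressions by (4)–(6), update them by (3), and repeat. The iterates improve monotonically. They are bounded and 1-Lipschitz, so they converge uniformly. By continuity of the operations and bounded convergence, their limits solve the system.

Finally, putting $C_G=0$ in (4)–(6) verifies the reductions (1). ∎

For an available activity $\ell$, define the values of working on it first:

$$
Q^S_\ell=R_\ell+\beta_\ell EV_{S'},\qquad K^G_\ell=t_\ell+\beta_\ell EC_{G'}.
$$

The next lemma says that these obey the same composition laws as $V$ and $C$.

**Lemma 2:** *Let $\ell$ be available in the left component of a combination. With $M$ and $c$ as in (5) and (6),*

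$$
Q_\ell^{S\parallel T}(Z)=EQ_\ell^S(\max\{Z,\zeta_T\}),\qquad
K_\ell^{G\parallel H}(y)=EK_\ell^G(\min\{y,\xi_H\}), \tag{9}
$$

$$
Q_\ell^{G;S}(Z)=M-(\kappa+rM)K^G_\ell(\eta_S(Z)),\qquad
K_\ell^{G;H}(y)=c+(1-rc)K^G_\ell(\eta_H(y)). \tag{10}
$$

**Proof:** By Lemma 1 we may evaluate the new expression before reducing it, so its right component is unchanged. Then (9) follows from (7) by interchanging expectations. Equation (10) follows from (5), (6), (A2), and the identities

$$
-\kappa t+(1-rt)\,[M-(\kappa+rM)u]=M-(\kappa+rM)\,[t+(1-rt)u],
$$

$$
t+(1-rt)\,[c+(1-rc)u]=c+(1-rc)\,[t+(1-rt)u]. \qquad ∎
$$

These two identities are where the common ratio is needed.

Call an available activity $\ell$ *live* in $S$ at $Z$ if $Q_\ell^{S|\ell}(Z)\ge Z$. Call it *live* in $G$ at $y$ if $K_\ell^{G|\ell}(y)\le y$. All slopes are at most one, so the set where $\ell$ is live is either empty or a closed interval. This interval has the form $[Z_0,z_\ell]$ in the first case and $[y_\ell,\bar y]$ in the second.

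The live sets of the available activities in an expression are therefore nested. An activity is *leading* if its live set contains all the others.

**Lemma 3:** *For every reduced project expression $S$:*

*(a) $Q^S_\ell\le V_S$ for every available $\ell$.*

*(b) If no activity is live at $Z$, then $V_S(Z)=Z$.*

*(c) If $\ell$ is leading and is live at $Z$, then $Q_\ell^S(Z)=V_S(Z)$.*

*For every reduced task expression other than "done", the same statements hold with $K,C,y$ in place of $Q,V,Z$, and with the inequality in (a) reversed.*

**Proof:** We use induction on the size of the expression. The cases $\varnothing$ and "failed" are immediate, and for a single activity the statements follow from (3). In a reduced expression, neither a parallel component nor the left component of a series is "done". The induction hypothesis therefore applies to these components.

*Parallel combinations.* An activity has the same prospect in a parallel combination as in its own component, and hence the same live set. Let $\ell$ belong to $S$ in $S\parallel T$. By (7) and (9),

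$$
(V_{S\parallel T}-Q_\ell^{S\parallel T})(Z)=E\,(V_S-Q^S_\ell)(\max\{Z,\zeta_T\}). \tag{11}
$$

This gives (a). If nothing is live at $Z$, then $V_S(Z)=V_T(Z)=Z$. Thus $\zeta_T\le Z$ almost surely, and (7) gives (b).

For (c), let $\ell$ be leading and let $Z\le z_\ell$. No activity of $T$ is live above $z_\ell$, so (b) for $T$ implies $\zeta_T\le z_\ell$ almost surely. Hence $\ell$ is live at $\max\{Z,\zeta_T\}$. It is also leading in $S$, so the right side of (11) vanishes.

For $G\parallel H$, the corresponding identity is

$$
(K_\ell^{G\parallel H}-C_{G\parallel H})(y)=E\,(K^G_\ell-C_G)(\min\{y,\xi_H\}),
$$

which gives (a). If nothing is live at $y$, then $C_G(y)=y$ and $\xi_H\ge y$ almost surely, which gives (b). If $\ell$ is leading and $y\ge y_\ell$, then (b) for $H$ implies $\xi_H\ge y_\ell$ almost surely. So $\ell$ is live at $\min\{y,\xi_H\}$, and (c) follows.

*Series combinations.* Consider $G;X$, with $X$ of either sort, and write $\eta$ for $\eta_X$. By (5), (6) and (10),

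$$
V_{G;S}-Q_\ell^{G;S}=(\kappa+rM)\,(K^G_\ell-C_G)(\eta),\qquad
K_\ell^{G;H}-C_{G;H}=(1-rc)\,(K^G_\ell-C_G)(\eta). \tag{12}
$$

The multipliers are positive, so (a) holds.

The prospect of $\ell$ in $G;X$ is $(G|\ell);X$. Applying (10) to this prospect shows that

$$
\ell\text{ is live in }G;X\text{ at }w\iff \ell\text{ is live in }G\text{ at }\eta(w). \tag{13}
$$

If nothing is live at $w$, then $C_G(\eta(w))=\eta(w)$, and (5) or (6) gives (b).

Finally, suppose $\ell$ is leading in $G;X$ and live at $w$. We claim that it is leading in $G$. Otherwise there is a point $\eta_1$ at which another activity is live in $G$ and $\ell$ is not. Since $\ell$ is live in $G$ at $\eta(w)$, we have $0\le\eta_1<\eta(w)$. The continuous map $\eta$ takes the value $0$, so it also takes the value $\eta_1$. By (13), this contradicts the assumption that $\ell$ is leading in $G;X$.

Statement (c) for $G$ now makes the right sides of (12) vanish at $w$. ∎

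**Proof of Theorem 1:** Fix a fallback $Z\in[Z_0,B]$ and any policy. Let $S_k$ be the state after $k$ stages, $D_k$ the accumulated discount factor, and $R_k$ the next reward. Let $N\le\infty$ be the number of stages worked. Put $m=\min\{n,N\}$ and

$$
J_n=E\Big[\sum_{k<m}D_kR_k+D_NZ\,\mathbf 1_{\{N\le n\}}\Big].
$$

By the choice of $B$ and telescoping,

$$
\sum_{k<m}D_kR_k\le B(1-D_m)-\varepsilon\sum_{k<m}D_k.
$$

Thus $J_n\to-\infty$ unless $E\sum_{k<N}D_k$ is finite. When it is finite, $J_n$ converges to the value of the policy, and $E[D_n\mathbf 1_{\{N>n\}}]\to0$.

Repeated use of Lemma 3(a), together with $V_S(Z)\ge Z$, gives

$$
V_{S_0}(Z)\ \ge\ J_n+E\big[D_nV_{S_n}(Z)\mathbf 1_{\{N>n\}}\big]. \tag{14}
$$

The functions $V_S$ are uniformly bounded, so no policy has value greater than $V_{S_0}(Z)$.

Now consider a policy that works on a leading activity whenever some activity is live at $Z$, and otherwise retires. By Lemma 3(b) and (c), it makes (14) an equality. Its $J_n$ are then bounded below, so the last term in (14) tends to zero. Its value is $V_{S_0}(Z)$.

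Hence $\Psi(S;Z)=V_S(Z)$. Any larger number could have served as $B$, so $\Psi(S;Z)=Z$ for $Z\ge B$, and no such $Z$ belongs to the set in (2). That set is therefore exactly the live set of $\ell$. The leading activities are those with the highest reservation price. Taking $Z=Z_0$ completes the proof. ∎

In Example (2) one might also permit work on the edges that (1) discards. Such work leaves the reduced state unchanged, and $R_a+\beta_aV<V$ whenever $V\ge Z_0$. Inequality (14) and the theorem are therefore unaffected.

## Limits of the Theorem

A fallback is itself an independent project, with one stage and $\beta=0$. A rule that prices activities without regard to their rivals must therefore rank them in the same way at every fallback. We say that a problem *admits no ranking* if, in some state, two different activities are the unique optimal moves at two different fallbacks. Banks and Sundaram [1994] proved an impossibility result of this general kind for switching costs.

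**Theorem 2:**

*(a) Take any finite acyclic network with one source and one sink that is not series-parallel. There are undiscounted one-stage tasks with positive costs on its edges, and a prize at its sink, for which the search problem admits no ranking.*

*(b) Take two costs $c_k\ge0$ and discount factors $\beta_k\in(0,1]$, $k=1,2$, such that the vectors $(c_k,1-\beta_k)$ are linearly independent. There are task types $a_1,a_2$ with these costs and discount factors, and a project $i$, for which $(a_1\parallel a_2);i$ admits no ranking.*

**Proof of (a):** We use the following known fact (Duffin [1965]; Valdes, Tarjan and Lawler [1982]). An acyclic network with one source and one sink that is not series-parallel contains four distinct nodes $p,u,v,q$ joined by five internally disjoint directed paths

$$
pu,\quad pv,\quad uv,\quad uq,\quad vq .
$$

Add a path from the source to $p$ and a path from $q$ to the sink. By acyclicity these meet the five paths only at $p$ and $q$. Let every edge outside the seven paths cost 100 and fail surely.

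Give the first edges of $pv$, $pu$ and $uq$ the costs 2, 3 and 10. Give the other edges of the seven paths positive costs totaling less than $1/4$. The first edge of $vq$ succeeds with probability $1/2$, and all other edges of the seven paths succeed surely. The prize is 20.

Consider the state in which $p$ has just been reached, and ignore the small costs. After either $pv$ or $pu$, it is free to try $vq$. If that fails, the remaining cost of reaching the sink is 13 in the first case and 10 in the second. The values of the possible first moves are:

| Fallback | Start on $pv$ | Start on $pu$ | Retire |
|---|---|---|---|
| 12 | $-2+\frac12(20+12)=14$ | $-3+\frac12(20+12)=13$ | 12 |
| 0 | $-2+\frac12(20+7)=11.5$ | $-3+\frac12(20+10)=12$ | 0 |

Restoring the small costs changes each entry by less than $1/4$. The unique optimal move is therefore different in the two rows. ∎

**Proof of (b):** Write $\delta_k=1-\beta_k$. Choose $m\ge2$ so large that

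$$
p_k=\frac{c_k+\delta_k}{\beta_k(m-1)}\le1,\qquad k=1,2.
$$

Let $a_k$ be replaced by "done" with probability $p_k$, and by itself otherwise. Let $i$ have reward $m-\frac14$, discount factor $\frac12$, and replacement $\varnothing$. For $Z$ near $\frac12$, the value of opening $i$ is $M=m+\frac12(Z-\frac12)$.

Working on $a_k$ until it succeeds is worth

$$
f_k=\frac{\beta_kp_kM-c_k}{\delta_k+\beta_kp_k}
=1+\frac{M-m}{1+(m-1)\,\delta_k/(c_k+\delta_k)} .
$$

The state does not change before a success. If $\Psi$ is its optimal value, starting on $a_k$ is worth $(1-\lambda_k)f_k+\lambda_k\Psi$, where $\lambda_k=\beta_k(1-p_k)<1$. Hence $\Psi=\max\{Z,f_1,f_2\}$, and $a_k$ is optimal exactly when $f_k=\Psi$.

At $Z=\frac12$ we have $f_1=f_2=1>Z$. By linear independence, $f_1$ and $f_2$ have different slopes in $Z$. So one task is uniquely optimal just below $\frac12$, and the other just above it. ∎

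Together, Theorems 1 and 2(a) give an exact description for undiscounted search on acyclic networks with one source and one sink. Reservation prices solve every problem on a given network if and only if it is series-parallel.

The prescribed order of stages in series is part of the model. We make no claim about problems in which jointly required subgoals may be attempted in any order, such as the and-or trees of Greiner, Hayward, Jankowska and Molloy [2006].

## Computation

Let $y_a$ be the smallest $y$ at which the single task $a$ is live, with $y_a=\infty$ if there is none. For an undiscounted Markov chain this is, when finite, the *grade* of Dumitriu, Tetali and Winkler [2003].

Suppose the prospect of a task consists of $a$ followed by $H_1,\dots,H_k$ and then $S$. By (13), its reservation price is the largest $Z$ such that

$$
\eta_{H_1}\circ\cdots\circ\eta_{H_k}\circ\eta_S(Z)\ \ge\ y_a . \tag{15}
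$$

Thus one function of one variable for each type determines the whole policy, even when there are infinitely many states. The iteration in Lemma 1 converges uniformly to these functions. We claim no polynomial bound for networks that grow recursively.

For fixed networks the calculation is finite. Call a problem *fixed* if its types are divided into *units* with the following properties.

- A task type is replaced only by a type of its own unit, "done", or "failed".
- A project type is replaced only by a type of its own unit, $\varnothing$, or one given expression, the *sequel* of the unit.
- The initial state and the sequels are built from types alone. Each unit appears exactly once among them, and never, directly or indirectly, within its own sequel.

This covers the model of Roberts and Weitzman and the series-parallel networks of Example (2). Each type has a single prospect, so the optimal rule is a fixed priority list of types.

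**Theorem 3:** *In a fixed problem with $I$ types satisfying (A1) and (A2), all reservation prices and the optimal value can be found with $O(I^4)$ arithmetic operations and comparisons.*

**Proof:** We work outward from the innermost expressions. The function of each expression will be piecewise linear, with no more breakpoints than there are types in its units and, recursively, their sequels.

In a parallel combination, (4) introduces no new breakpoints. In $G;X$, the map $\eta_X$ is monotone, so each linear piece of $C_G$ pulls back to an interval. By (8), the new function is linear on the intersection of such an interval with a linear piece of the function of $X$. The breakpoint counts therefore at most add, and each new breakpoint is found by solving a linear equation. Either operation takes $O(I^2)$ steps, and there are $O(I)$ of them.

For a project unit with $n$ types, we adapt the largest-remaining-index method of Varaiya, Walrand and Buyukkoc [1985]. Let $M(Z)$ be the function of its sequel, already calculated. Suppose a set $A$ of types with the highest prices has been found, starting with $A$ empty.

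Let $F_i^A(Z)$ be the payoff from working on $i$ once and continuing while the type remains in $A$. Here one receives $M(Z)$ on reaching the sequel and $Z$ on any other exit. This payoff is a linear combination of $1$, $Z$ and $M(Z)$. Its coefficients come from a linear system whose matrix is the identity minus $(\beta_jP_{jk})_{j,k\in A}$, where the $P_{jk}$ are the transition probabilities.

The matrix $(\beta_jP_{jk})_{j,k\in A}$ has spectral radius less than one. Otherwise $A$ would contain a closed set on which $\beta_j=1$ and $R_j<0$. At a fallback where all of $A$ is live, we would have $V_j=R_j+\sum_kP_{jk}V_k$ on that set. This is impossible at the type with the largest $V_j$.

By (3), $F_i^A\le Q_i^i$. Equality holds at the next highest price $Z^*$, since there $V_j=Q_j^j$ on $A$ and $V_j=Z^*$ off $A$. Therefore $Z^*$ is the largest $Z$ for which $F_i^A(Z)\ge Z$ for some $i\notin A$. Such an $i$ has price $Z^*$ and is added to $A$. If there is no such $Z$, the remaining prices are $-\infty$.

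Between consecutive prices, and below the last one, $V_j=F_j^A$ on the current $A$ and $V_j=Z$ off it. So the unit adds at most $n$ breakpoints, at a cost of $O(n^4+n^2I)$ operations. A task unit is treated in the same way, with $y$ increasing and no sequel.

Summing over units gives $O(I^4)$. Solving (15) for all task types takes a further $O(I^3)$ operations. ∎

## Applications

**(1) Two methods and one trial.** Let $r=0$, $\kappa=1$ and $Z_0=0$. Methods $a$ and $b$ cost 1 and 4, and each produces a needed compound with probability $1/2$. The compound then faces a trial $i$ costing 2, which with probability $1/2$ pays 40 and ends the search. A rival technology $j$ can be tried directly at a cost of 7, with the same chance of the same prize.

Treating termination as discounting, we have $R_i=18$, $R_j=13$ and $\beta_i=\beta_j=\frac12$. The state is $((a\parallel b);i)\parallel j$. Here $y_a=2$, $y_b=8$ and $\eta_i(Z)=(18-Z/2)^+$. The prices are

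$$
Z_i=36,\qquad Z_a=32,\qquad Z_j=26,\qquad Z_b=20.
$$

One should begin with $a$. If it fails, one should turn to the rival technology, and come back to method $b$ only if that also fails. The optimal value is 19.

It may seem that the problem could be turned into a tree by giving each method its own copy of the trial. This overvalues the route, because it grants a second trial after the first has failed. The route $(a\parallel b);i$ by itself is worth 10.5, whereas its duplicated version is worth 11.75. If opening the route required a preliminary expense of 11, the tree calculation would accept as a last resort an investment that should never be made.

**(2) Which subgoal to attack.** Suppose there is one task type $a$, and accomplishing the original task opens a prize $i$. An attempt may succeed, fail, or produce several alternative plans, each a string $a;\dots;a$ of subgoals. The distribution of these outcomes is arbitrary.

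Equation (6) implies $\eta_{G;H}=\eta_G\circ\eta_H$. A task with $k$ subgoals waiting behind it, counted at all levels, is therefore live exactly when the $k$-fold iterate of $\eta_a$, applied to $\eta_i(Z)$, is at least $y_a$. Since $\eta_a(y)\le y$, its reservation price is nonincreasing in $k$.

It is thus optimal always to work on a task with the fewest subgoals waiting behind it, and to retire when that number exceeds a cutoff. The probabilities, the cost, the interest rate and the prize affect only the cutoff.

## References

Banks, J.S., and R.K. Sundaram [1994]: "Switching Costs and the Gittins Index", *Econometrica*, 62, 687–694.

Boodaghians, S., F. Fusco, P. Lazos, and S. Leonardi [2020]: "Pandora's Box Problem with Order Constraints", *Proc. ACM Conference on Economics and Computation*.

Chawla, S., D. Christou, and T. Dang [2025]: "Commitment Gap via Correlation Gap", arXiv:2508.20246.

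Denardo, E.V., U.G. Rothblum, and L. Van der Heyden [2004]: "Index Policies for Stochastic Search in a Forest with an Application to R&D Project Management", *Math. Oper. Res.*, 29, 162–181.

Duffin, R.J. [1965]: "Topology of Series-Parallel Networks", *J. Math. Anal. Appl.*, 10, 303–318.

Dumitriu, I., P. Tetali, and P. Winkler [2003]: "On Playing Golf with Two Balls", *SIAM J. Discrete Math.*, 16, 604–615.

Gittins, J.C. [1979]: "Bandit Processes and Dynamic Allocation Indices", *J. R. Statist. Soc. B*, 41, 148–177.

Greiner, R. [1991]: "Finding Optimal Derivation Strategies in Redundant Knowledge Bases", *Artificial Intelligence*, 50, 95–115.

Greiner, R., R. Hayward, M. Jankowska, and M. Molloy [2006]: "Finding Optimal Satisficing Strategies for And-Or Trees", *Artificial Intelligence*, 170, 19–58.

Keller, G., and A. Oldale [2003]: "Branching Bandits: A Sequential Search Process with Correlated Pay-offs", *J. Econ. Th.*, 113, 302–315.

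Monma, C.L., and J.B. Sidney [1979]: "Sequencing with Series-Parallel Precedence Constraints", *Math. Oper. Res.*, 4, 215–224.

Roberts, K.W.S., and M.L. Weitzman [1980]: "On a General Approach to Search and Information Gathering", M.I.T. Department of Economics Working Paper 263.

Smith, D.E. [1989]: "Controlling Backward Inference", *Artificial Intelligence*, 39, 145–208.

Valdes, J., R.E. Tarjan, and E.L. Lawler [1982]: "The Recognition of Series Parallel Digraphs", *SIAM J. Comput.*, 11, 298–313.

Varaiya, P., J. Walrand, and C. Buyukkoc [1985]: "Extensions of the Multiarmed Bandit Problem: The Discounted Case", *IEEE Trans. Automat. Control*, 30, 426–439.

Weber, R. [1992]: "On the Gittins Index for Multiarmed Bandits", *Ann. Appl. Probab.*, 2, 1024–1033.

Weiss, G. [1988]: "Branching Bandit Processes", *Probab. Engrg. Inform. Sci.*, 2, 269–278.

Whittle, P. [1980]: "Multi-armed Bandits and the Gittins Index", *J. R. Statist. Soc. B*, 42, 143–149.

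Whittle, P. [1981]: "Arm-Acquiring Bandits", *Ann. Probab.*, 9, 284–292.
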